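# How much can debiasing gain? Optimal contribution bounding for Poisson histograms under pure user-level privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

User-level private histograms are usually computed by bounding each user's contribution, summing, and adding noise. Liu, Suresh, Zhu, Kairouz and Gruteser observed that for Poisson counts the resulting bias can be reduced afterwards. We ask how accurate this recipe can be under pure differential privacy when the bounding rule, the noise and the debiasing step are all arbitrary.

Suppose that $n$ users hold Poisson histograms over $d$ items, with expected size at most $m\le d/\log d$, and that each user reports once. For a polynomial range of $n$, we show that the best $\ell_1$ error for the mean histogram is
$$\Theta\left(\sqrt{\frac{md}{n}}+\frac{md}{n\varepsilon}\cdot\frac{\log (d/m)}{\log d}\right).$$
For $m\le d^{1-\Omega(1)}$, debiased $\ell_1$ clipping is therefore optimal. For larger $m$, every clipping threshold loses to a rule that keeps only the items a user repeats unusually often. The lower bound allows messages of any dimension and any number of adaptive rounds. It also allows repeated reports when the per-round budgets are small.

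## 1 Introduction

Under user-level differential privacy, the noise added to a histogram must hide everything that one user can contribute. The standard response has three steps. Each user's data is mapped to a bounded vector, the vectors are summed with noise, and the noisy sum is post-processed. The server never needs more than a sum, which makes the recipe attractive in federated analytics.

Liu, Suresh, Zhu, Kairouz and Gruteser [1] studied two parts of this recipe. They showed how to compete with the best norm-clipping threshold in hindsight. For a single Poisson count, they also reduced the clipping bias by inverting the map from the Poisson rate to the expected clipped count.

The second result changes the purpose of contribution bounding. If bias can be undone, a bounded contribution need not resemble the user's histogram. It only needs an expectation that responds strongly to the unknown rates. There is room for a large improvement: with $m$ samples per user, unrestricted private algorithms have a privacy cost about $\sqrt m$ times smaller than clipping with Laplace noise [3, 4]. This suggests the following question.

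> *If the bias may be corrected afterwards, what should a user contribute to a noisy sum, and how much can be gained over clipping?*

We answer it for pure privacy. Our contributions are as follows.

First, we extend the debiasing step of [1] to $d$ items. Its privacy cost is of order $md/(n\varepsilon)$, and no other threshold or post-processing improves on this.

Second, we give a contribution rule that beats all thresholds. After the item rates are equalized, a user reports only which of their counts are unusually large. The gain is of the order of the amount by which the fullest bin exceeds the average when $m$ balls are thrown into $d$ bins.

Third, and mainly, we prove that no contribution rule, noise distribution and debiasing step can gain more than
$$\Gamma=\frac{\log d}{\log\big(1+\sqrt{d/m}\big)},$$
up to a constant, when each user reports once. This matches our algorithm for $m\le d/\log d$, and is within a factor $O(\sqrt{\log d})$ of it for larger $m$. For example, when $m=d^{0.9}$ the recipe gains only a constant, whereas unrestricted algorithms gain about $d^{0.45}$.

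Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithms, and Section 5 the lower bound and its consequences. Section 6 lists what remains open. Longer proofs are in the appendices.

## 2 Related work

Amin et al. [5] analyzed the bias–variance trade-off of contribution bounds, and [1] developed it for histograms. The optimality guarantees of [1] compare thresholds within a fixed clipping rule. Bernstein and Sheldon [6] and Zampetakis and Zhou [7] correct for truncation in private estimation of exponential families. These works do not optimize over all contribution rules.

The closest lower bound is due to Liu, Suresh, Yu, Kumar and Riley [2]. For learning a distribution from $m$ samples per user, they proved that a private algorithm that sees only the sum of the *raw* counts has a privacy cost that does not improve with $m$. Their coupling uses the fact that the sum forgets which user holds which sample. A nonlinear contribution rule can retain that information, and Theorem 4.3 shows that doing so helps. Our lower bound covers all such rules, but requires additive noise and pure privacy.

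Without restrictions, Ghazi et al. [3] obtained the $\sqrt m$ gain under pure privacy, and Kamath et al. [4] obtained it in polynomial time. Both use versions of the exponential mechanism. Under approximate privacy the gain was obtained already in [2].

Hardt and Talwar [8] introduced $K$-norm noise and geometric lower bounds for a *given* linear query. In our problem the designer chooses the query, which may be any function of a user's data, and only the Poisson rates need to be recovered.

Several ingredients are borrowed. Lemma B.1 adapts the idea of Pisier's logarithmic bound on the $K$-convexity constant [9], which controls a first-order term by combining positivity with a crude Hilbert-space estimate. The paired hard instances are Paninski's [10]. Equalizing item rates is a standard device in distribution testing [11]. Reporting only extreme coordinates has a precedent in distributed correlation estimation [12].

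## 3 Problem formulation

Throughout, $d\ge6$, $m\ge1$, $0<\varepsilon\le1$ and $n\ge d/\varepsilon$. Logarithms are natural, and implicit constants are absolute unless indicated. Put
$$\mu=m/d,\qquad \Lambda=\{\lambda\in\mathbb R_{\ge0}^d:\|\lambda\|_1\le m\}.$$
User $i$ holds $N_i\in\mathbb Z_{\ge0}^d$, where the counts $N_{i,j}\sim\mathrm{Poi}(\lambda_j)$ are independent. The *risk* of an estimate $\hat\lambda$ is $\sup_{\lambda\in\Lambda}\mathbb E\|\hat\lambda-\lambda\|_1$. Neighboring datasets differ by replacing one user's histogram.

All users share the same rates. This is the most favorable case for debiasing, so our lower bounds also apply to the heterogeneous model of [1].

**Definition 3.1 (Additive protocol).** A protocol has finitely many rounds. In round $t$, using earlier outputs and its own coins, the server chooses:

- a space, either some $\mathbb R^D$ or a countable abelian group;
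- a noise density $\nu_t$ on that space;
- for each user $i$, a budget $\varepsilon_{t,i}$ and a possibly randomized map $f_{t,i}$ from histograms into that space.

These must satisfy the usual calibration condition
$$\nu_t(z+u-u')\le e^{\varepsilon_{t,i}}\nu_t(z)\quad\text{for all $z$ and all possible values $u,u'$ of } f_{t,i}.\tag{1}$$
The server observes $Y_t=\sum_i f_{t,i}(N_i)+Z_t$, with fresh noise $Z_t\sim\nu_t$. On every run, $\sum_t\varepsilon_{t,i}\le\varepsilon$ for each $i$. The estimate is any function of the transcript and the server's coins.

The protocol is *one-pass* if each user has $f_{t,i}\not\equiv0$ in at most one round.

Every additive protocol is $\varepsilon$-differentially private. The definition includes norm clipping, random clipping, hashing and higher-order statistics, with Laplace, discrete or $K$-norm noise. It requires each noisy sum to be private by itself. It therefore excludes methods that hide the sums, such as report-noisy-max, and methods whose privacy depends on the users' coins.

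**Hard instances.** All our lower bounds use one family. Let $r=\lfloor d/2\rfloor$ and $\tau\in(0,1)$. For $w\in\{\pm1\}^r$, set
$$\lambda^w_{2j-1}=\mu(1+\tau w_j),\qquad \lambda^w_{2j}=\mu(1-\tau w_j).$$
If $d$ is odd, the last rate is zero. With $\hat w_j=\operatorname{sign}(\hat\lambda_{2j-1}-\hat\lambda_{2j})$ and ties broken arbitrarily,
$$\|\hat\lambda-\lambda^w\|_1\ge2\mu\tau\cdot\#\{j:\hat w_j\ne w_j\}.\tag{2}$$

For $\tau\le 1/2$, flipping one sign changes the law of the dataset by $O(n\mu\tau^2)$ in KL divergence. Taking $\tau$ to be a small multiple of $(n\mu)^{-1/2}$, Assouad's lemma gives the familiar bound $\Omega(\sqrt{md/n})$ for every estimator, private or not.

## 4 Bias reduction for histograms

### 4.1 Undoing $\ell_1$ clipping

Write $\mathrm{clip}(x,C)=x\min\{1,C/\|x\|_1\}$. Replacing a user moves a clipped sum by at most $2C$ in $\ell_1$ norm.

> **Algorithm 1: Debiased clipping**
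>
> 1. Let $C=\lceil6m\rceil$ and $h(\lambda)=\mathbb E_\lambda\,\mathrm{clip}(N_1,C)$.
> 2. Compute $y=\frac1n\big(\sum_i\mathrm{clip}(N_i,C)+Z\big)$, where $Z$ has independent $\mathrm{Lap}(2C/\varepsilon)$ coordinates.
> 3. Return a minimizer of $\|h(\lambda)-y\|_1$ over $\Lambda$.

**Proposition 4.1.** *Algorithm 1 has risk $O\big(\sqrt{md/n}+md/(n\varepsilon)\big)$.*

The proof is in Appendix A.1. A coupling in the style of [2] shows that tuning the threshold cannot improve the order.

**Proposition 4.2.** *Fix any $C>0$. Suppose each user applies $\mathrm{clip}(\cdot,C)$, or keeps a uniformly random subset of $\min\{\lfloor C\rfloor,\|N_i\|_1\}$ samples. If Laplace noise of scale at least $C/\varepsilon$ is added to the sum, then every post-processing has risk $\Omega(md/(n\varepsilon))$.*

*Proof.* Flip one sign $w_j$. Couple the two datasets so that the users' sizes agree and each sample changes with probability $\tau/r$. The samples of one user carry total weight at most $C$, so the two sums differ by at most $2nC\tau/r$ in expected $\ell_1$ norm.

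Shifting Laplace noise of scale $b$ by $v$ changes its law by at most $\|v\|_1/(2b)$ in total variation. The two outputs are therefore within $n\varepsilon\tau/r$ in total variation. Take $\tau=r/(2n\varepsilon)$ and $w$ uniform. Each sign is then guessed wrongly with probability at least $1/4$, and (2) finishes the proof. ∎

### 4.2 Keeping only repeated items

A relative change $\delta$ in a Poisson rate $\mu$ changes the expected count by the same relative amount. It changes the probability of a count of at least $\mu+G$ by a relative amount of about $G\delta$. The indicators of these rare events form a sparse vector, so they can be clipped at a low threshold and need correspondingly little noise. Inverting the tail probability then divides the relative error by $G$.

We take $G$ as large as possible while leaving each user many nonzero indicators. Define
$$\Gamma'=\frac{\log d}{\log\big(1+\sqrt{(d\log d)/m}\big)},\qquad G=\frac{\Gamma'}{24},\qquad k=\lceil\mu+G\rceil,$$
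$$\rho(x)=\Pr[\mathrm{Poi}(x)\ge k],\qquad I=\Big[\mu-\frac{\mu}{2G},\ \mu+\frac{\mu}{2G}\Big].$$

> **Algorithm 2: Debiased reporting of repeated items**
>
> 1. If $G<1$, run Algorithm 1 and stop.
> 2. Form $\ell=\lceil24\log(n\varepsilon)\rceil$ disjoint groups of $\lfloor n/(2\ell)\rfloor$ users. Run step 2 of Algorithm 1 on each group. Let $\tilde\lambda_j$ be the positive part of the median of the $j$th coordinates.
> 3. Each of the remaining $n_2\ge n/2$ users adds an independent $\mathrm{Poi}(\mu)$ count to every item. The user then keeps each occurrence of item $j$ with probability $p_j=\mu/(\tilde\lambda_j+\mu)$. Let $b_{i,j}$ indicate that at least $k$ occurrences remain.
> 4. With $C'=\lceil2e^6d\rho(\mu)\rceil$, compute $z=\frac1{n_2}\big(\sum_i\mathrm{clip}(b_i,C')+Z\big)$, where $Z$ has independent $\mathrm{Lap}(2C'/\varepsilon)$ coordinates.
> 5. Let $\hat x_j\in I$ minimize $|\rho(\hat x_j)-z_j|$. Return an $\ell_1$ projection of $(\hat x_j/p_j-\mu)_{j\le d}$ onto $\Lambda$.

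The groups in step 2 can report simultaneously, in separate blocks of coordinates. Algorithm 2 is thus a one-pass additive protocol with two rounds.

**Theorem 4.3.** *There are absolute constants $d_0,K_0$ with the following property. If*
$$d\ge d_0,\qquad n\varepsilon\ge K_0\,d\,\Gamma'\log(n\varepsilon),\qquad n\le\min\{d^{7/4}/\varepsilon^2,\ e^{\sqrt d}\},\tag{3}$$
*then Algorithm 2 has risk*
$$O\left(\sqrt{\frac{md}n}+\frac{md}{n\varepsilon\,\Gamma'}\right).$$

The proof is in Appendix A.2. For example, take $m=d/\log d$, $\varepsilon=1$ and $n=\lceil d^{3/2}\rceil$. Algorithm 2 then beats every method in Proposition 4.2 by a factor $\Omega(\log d/\log\log d)$.

## 5 Optimal contribution bounding over all additive protocols

Recall that $\Gamma=\log d/\log(1+\sqrt{d/m})$. Our main result is the following.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that:*

*(a) Every one-pass additive protocol has risk at least*
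$$\frac{c\,md}{n\varepsilon\,\Gamma}.$$

*(b) Let $\varepsilon_2\le\varepsilon$. Every additive protocol with $\sum_t\varepsilon_{t,i}^2\le\varepsilon_2^2$, for each user and on every run, has risk at least*
$$\frac{c\,md}{n\varepsilon\,(\Gamma+\varepsilon_2\sqrt m)}.$$

One may always take $\varepsilon_2=\varepsilon$. Part (b) therefore gives the bound of part (a) for all additive protocols when $\varepsilon\le\Gamma/\sqrt m$. It also does so for any $\varepsilon\le1$ if the budget is split evenly over at least $\varepsilon^2m/\Gamma^2$ rounds.

The proof is in Appendix B. It studies how one user's data $x$ affects the expected log-likelihood ratio between the truth and a random alternative $a$. This effect is a kernel $U(a,x)$ with two properties.

- Because the noise is additive, changing $x$ only translates the observation. This gives $|U|=O(\varepsilon)$.
- The same translation can be written as a change of noise density. This factors $U$ through a Hilbert space with norm $\varepsilon\cdot\mathrm{poly}(d)$, whatever the dimension of the messages.

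An interpolation argument shows that a kernel with both properties can amplify a change in the rates by only $O(\Gamma)$.

**Corollary 5.2.** *Let $R^*$ be the smallest risk of a one-pass additive protocol.*

1. *If $m\le d^{1-\gamma}$ for a fixed $\gamma>0$, then for every $n\ge d/\varepsilon$,*
$$R^*=\Theta_\gamma\left(\sqrt{\frac{md}n}+\frac{md}{n\varepsilon}\right),$$
*and Algorithm 1 attains this order.*
2. *If $m\le d/\log d$ and (3) holds, then*
$$R^*=\Theta\left(\sqrt{\frac{md}n}+\frac{md}{n\varepsilon}\cdot\frac{\log(d/m)}{\log d}\right),$$
*and Algorithm 2 attains this order.*
3. *For every $m$ for which (3) holds, Algorithm 2 has risk $O(\sqrt{\log d})\,R^*$.*

*If $\varepsilon\le\Gamma/\sqrt m$, all three statements hold without the one-pass restriction.*

*Proof.* Combine Theorem 5.1 and the sampling bound of Section 3 with Proposition 4.1 and Theorem 4.3. For the first statement, $\Gamma\le2/\gamma$. For the others, put $v=\sqrt{d/m}$. If $m\le d/\log d$, then $1+v\sqrt{\log d}\le(1+v)^2$, so $\Gamma\le2\Gamma'$. In general, concavity gives $\log(1+v\sqrt{\log d})\le\sqrt{\log d}\,\log(1+v)$, so $\Gamma\le\sqrt{\log d}\,\Gamma'$. ∎

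**Comparison with unrestricted algorithms.** The results of [3, 4] assume exactly $m$ samples per user. The Poisson analogue follows routinely from private hypothesis selection [13], as we verify in Appendix C.

**Proposition 5.3.** *Let $L_0=\log(2mnd)$, and suppose $n\varepsilon$ is at least a large constant times $dL_0$. Some $\varepsilon$-differentially private algorithm has risk*
$$O\left(\sqrt{\frac{mdL_0}n}+\frac{\sqrt m\,dL_0}{n\varepsilon}\right).$$

Take $m\le d$, $\varepsilon=1$ and $n=\lceil d\log^2d\rceil$, with $d$ large. Every one-pass additive protocol is then worse than this algorithm by a factor $\sqrt m/\mathrm{polylog}(d)$.

**Remark on the realized histogram.** The main target in [1] is $\overline N=\sum_iN_i$. We have $\mathbb E\|\overline N-n\lambda\|_1\le\sqrt{nmd}$. Hence, when $n\varepsilon^2$ is at most a small constant times $md/\Gamma^2$, Corollary 5.2 also describes the error in estimating $\overline N$, after multiplication by $n$.

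## 6 Conclusion

For Poisson histograms with $m\le d/\log d$, we have determined the order of what a free choice of contribution rule, noise and debiasing can gain over clipping. Repeated items already achieve this gain, and it is at most logarithmic in the domain size.

Several cases remain open:

- For $m>d/\log d$, our bounds differ by up to $O(\sqrt{\log d})$.
- For $m=d^{1-o(1)}$, we have not determined the order outside the range (3).
- For users who report a few times with constant budgets, Theorem 5.1(b) does not rule out a larger gain.

Our algorithms assume common rates. Their constants are large and we have not tested them empirically, so Algorithm 2 should be read as an asymptotic result. We make no claim about approximate privacy.

## A Detailed proofs for the algorithms

### A.1 Proof of Proposition 4.1

Let $N$ be one user's histogram, and put $\Delta_l(x)=\mathrm{clip}(x+e_l,C)-\mathrm{clip}(x,C)$. If $t=\|x\|_1<C$, then $\Delta_l(x)=e_l$. Otherwise
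$$\Delta_l(x)=\frac C{t+1}\Big(e_l-\frac xt\Big),\qquad\|\Delta_l(x)-e_l\|_1=1.$$

Poisson differentiation gives $\partial h/\partial\lambda_l=\mathbb E\Delta_l(N)$. By Chebyshev's inequality, $\Pr[\|N\|_1\ge C]\le1/(25m)$. So $\lambda\mapsto\lambda-h(\lambda)$ is $\frac1{25}$-Lipschitz in $\ell_1$ on the convex set $\Lambda$, and
$$\|\hat\lambda-\lambda\|_1\le\tfrac{25}{24}\|h(\hat\lambda)-h(\lambda)\|_1\le3\|y-h(\lambda)\|_1.$$

The Poisson Poincaré inequality states that $\operatorname{Var}F(N)\le\sum_l\lambda_l\,\mathbb E(F(N+e_l)-F(N))^2$. Here $\Delta_j(N)_j^2\le1$, and $\Delta_l(N)_j^2\le N_j/C$ for $l\ne j$. Therefore
$$\operatorname{Var}\,\mathrm{clip}(N,C)_j\le\lambda_j+m\lambda_j/C\le2\lambda_j.\tag{4}$$
By Cauchy–Schwarz, $\mathbb E\|y-h(\lambda)\|_1\le\sqrt{2md/n}+2Cd/(n\varepsilon)$, which proves the proposition. ∎

We will also use the bias bound
$$0\le\lambda_j-h(\lambda)_j\le\mathbb E\big[N_j\mathbf 1\{\|N\|_1>C\}\big]=\lambda_j\Pr[\|N\|_1\ge C]\le\frac{\lambda_j}{25m}.\tag{5}$$

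### A.2 Proof of Theorem 4.3

If $G<1$, Proposition 4.1 suffices, so assume $G\ge1$. Put $L=\log d$ and $u=\sqrt{L/\mu}$, so that $G=L/(24\log(1+u))$. Choose $d_0$ so that $L\ge576$. We claim that
$$\sqrt\mu\le G\le m,\qquad G\log(1+3G/\mu)\le L/12.\tag{6}$$

We use $u/(1+u)\le\log(1+u)\le u$. First, $G\ge\sqrt{L\mu}/24\ge\sqrt\mu$. Next, $G\ge1$ forces $m>\sqrt d$, since otherwise $u\ge d^{1/4}$ and $\Gamma'\le4$. Hence $24G\le L+\sqrt{L\mu}\le2m$. Finally, $3G/\mu\le u(1+u)/8$, so $1+3G/\mu\le(1+u)^2$. This proves (6).

**Lemma A.1.** *We have $\rho(\mu)\ge d^{-1/4}/6$. For every $x\in I$,*
$$e^{-6}\le\frac{\rho(x)}{\rho(\mu)}\le e^6,\qquad\rho'(x)\ge\frac{G\rho(\mu)}{3e^6\mu}.$$

*Proof.* The interval $[\mu+G,\mu+3G]$ contains at least $G$ integers $l$, each at most $4G^2$. For these, the bound $l!\le e\sqrt l\,(l/e)^l$ and (6) give
$$\Pr[\mathrm{Poi}(\mu)=l]\ge\frac{e^{-l\log(l/\mu)+l-\mu}}{e\sqrt l}\ge\frac{e^{-(l-\mu)\log(l/\mu)}}{2eG}\ge\frac{d^{-1/4}}{2eG}.$$
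Summing proves the first claim.

For $X\sim\mathrm{Poi}(x)$,
$$\frac{x\rho'(x)}{\rho(x)}=(k-x)+\mathbb E[X-k\mid X\ge k].$$
On $I$ we have $|x-\mu|\le G/2$, so $G/2\le k-x\le5G/2$. Beyond $k$, successive Poisson probabilities have ratio at most $x/(k+1)$. Comparison with a geometric variable bounds the conditional expectation by $x/(k+1-x)$. This is at most $3G$, because $x\le3\mu/2\le3G^2/2$.

Thus $x\rho'(x)/\rho(x)\in[G/2,6G]$ on $I$. Both remaining claims follow, since $|\log(x/\mu)|\le1/G$ there. ∎

**The first round.** Let $n_1$ be the size of a group. By (3), $n_1\varepsilon\ge K_1dG$, where $K_1$ can be made as large as we like by increasing $K_0$.

By (5) and (6), coordinate $j$ of a group's output has bias at most $\lambda_j/(25G)$. By (4) and $G\le m$, its variance is at most
$$\frac{2\lambda_j}{n_1}+\frac{8C^2}{(n_1\varepsilon)^2}\le\frac{2\lambda_j\mu}{K_1G^2}+\frac{392\mu^2}{K_1^2G^2}\le\Big(\frac{\lambda_j+\mu}{10G}\Big)^2.$$
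So it is within $(\lambda_j+\mu)/(4G)$ of $\lambda_j$ with probability at least $3/4$. By Hoeffding's inequality and a union bound,
$$|\tilde\lambda_j-\lambda_j|\le\frac{\lambda_j+\mu}{4G}\quad\text{for all }j,\tag{7}$$
except with probability at most $de^{-\ell/8}\le(n\varepsilon)^{-2}$. The output lies in $\Lambda$, so failure adds at most $2m/(n\varepsilon)^2=O(md/(n\varepsilon G))$ to the risk.

**The second round.** Condition on a first-round outcome satisfying (7). After step 3, a user's counts are independent Poisson variables with rates $x_j=p_j(\lambda_j+\mu)$. By (7), $x_j\in I$.

The indicators $b_{i,j}$ are independent, and their means $\rho(x_j)$ sum over $j$ to at most $M=e^6d\rho(\mu)$. Lemma A.1 gives $M\ge3\sqrt d$. Since $C'\ge2M$, the Chernoff bound gives
$$\Pr\Big[\sum_{l\ne j}b_{i,l}\ge C'\Big]\le e^{-M/3}\le\frac1n.$$
Clipping therefore changes the mean of $b_{i,j}$ by at most $\rho(x_j)/n$. The clipped coordinate has variance at most $\rho(x_j)$. Adding the Laplace noise,
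$$\mathbb E|z_j-\rho(x_j)|=O(\rho(\mu))\left(\frac1n+\frac1{\sqrt{n\rho(\mu)}}+\frac d{n\varepsilon}\right)=O\Big(\frac{\rho(\mu)\,d}{n\varepsilon}\Big).$$
The last step uses $\rho(\mu)\ge d^{-1/4}/6$ and $n\varepsilon^2\le d^{7/4}$.

The value $\rho(\hat x_j)$ is the projection of $z_j$ onto the interval $\rho(I)$, which contains $\rho(x_j)$. The derivative bound of Lemma A.1 thus gives $\mathbb E|\hat x_j-x_j|=O(\mu d/(n\varepsilon G))$. Finally, $\sum_j\mu/p_j=\sum_j(\tilde\lambda_j+\mu)\le3m$, so
$$\sum_j\mathbb E\Big|\frac{\hat x_j}{p_j}-\mu-\lambda_j\Big|=O\Big(\frac{md}{n\varepsilon G}\Big).$$
Projection onto $\Lambda$ at most doubles the error. ∎

## B Proof of Theorem 5.1

### B.1 Bounded kernels with a Hilbert-space factorization

**Lemma B.1.** *Let $\xi_1,\dots,\xi_r,X_1,\dots,X_r$ be independent, with $|\xi_j|\le1$ and $\mathbb E\xi_j=0$. Let $W_j=W_j(X_j)$ satisfy, for some $\eta>0$,*
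$$|W_j|\le\tfrac12,\qquad\mathbb EW_j=0,\qquad\mathbb E\cosh^2(\pi\eta W_j)\le4.$$
*Let $U=\langle A(\xi),B(X)\rangle$ in a real Hilbert space. Suppose $|U|\le1$, $\mathbb E\|A\|^2\le R^2$ and $\|B\|\le1$, where $R\ge e$. Then*
$$\Big|\mathbb E\Big[U\prod_j(1+\xi_jW_j)\Big]-\mathbb EU\Big|\le\frac{e\log R}{\eta}.$$

*Proof.* Let $\alpha_j=\arcsin(2W_j)$, so that $|\alpha_j|\le\pi|W_j|$. For complex $z$, define
$$W_{j,z}=\tfrac12\big(\sin(z\alpha_j)-\mathbb E\sin(z\alpha_j)\big),\qquad F(z)=\mathbb E\Big[U\prod_j(1+\xi_jW_{j,z})\Big].$$
The function $F$ is entire. Since $W_{j,0}=0$ and $W_{j,1}=W_j$, we must bound $|F(1)-F(0)|$.

For real $z$, we have $|W_{j,z}|\le1$. The product is then nonnegative with mean one, so $|F(z)|\le1$.

For $|\operatorname{Im}z|\le\eta$,
$$\mathbb E|W_{j,z}|^2\le\tfrac14\mathbb E|\sin(z\alpha_j)|^2\le\tfrac14\mathbb E\cosh^2(\eta\alpha_j)\le1.$$
For $S\subseteq[r]$, write $\xi^S$ and $W_z^S$ for the products over $j\in S$. By independence and centering, each of the families $(\xi^S)_S$ and $(W_z^S)_S$ is orthogonal in $L^2$, with norms at most one. Extending the inner product bilinearly,
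$$F(z)=\sum_S\big\langle\mathbb E[A\xi^S],\ \mathbb E[BW_z^S]\big\rangle.$$
Cauchy–Schwarz and Bessel's inequality give $|F(z)|\le R$ on this strip.

The three-lines theorem, applied to each half of the strip, gives $|F(z)|\le R^{|\operatorname{Im}z|/\eta}$. Hence $|F|\le e$ on every disc of radius $\eta/\log R$ with a real center. Cauchy's estimate gives $|F'|\le e\log R/\eta$ on the real line. Integrating from $0$ to $1$ finishes the proof. ∎

### B.2 Parameters and reference distributions

Let $K\ge4000$ be an absolute constant. Put $\sigma=0$ for part (a) and $\sigma=\varepsilon_2\sqrt m$ for part (b). Set
$$s=2\operatorname{arsinh}\frac1{\sqrt{8\mu}},\qquad H=\frac{Kn\varepsilon}r(\log r+s\sigma),\qquad\theta=\frac sH,\qquad\tau=\tanh\theta.$$
The bounds $\log(1+y)\le\operatorname{arsinh}y\le\min\{y,\log(1+2y)\}$ give
$$\frac{\log(1+\sqrt{d/m})}{\sqrt2}\le s\le2\log r,\qquad\mu s^2\le\frac12.$$
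Also $H\ge K\log r$, because $n\varepsilon\ge d$. So $\theta\le1$, and
$$\tau\ge\frac\theta2\ge\frac{r}{2Kn\varepsilon(\sqrt2\,\Gamma+\sigma)}.\tag{8}$$

Use the hard instances of Section 3 with this $\tau$. Let $P_\pm$ be the laws of one pair of counts $(k,l)$ under the two signs, and let $P_0=(P_++P_-)/2$. Since $P_+/P_-=e^{2\theta(k-l)}$,
$$P_\pm=(1\pm g)P_0,\qquad g=\tanh(\theta(k-l)).$$
Under $P_0$, the law of $g$ is symmetric about zero.

Since $\tau\le\tanh(s/2)$, we have $\tau\sinh s\le\cosh s-1$. The Poisson moment generating function then gives
$$\mathbb E_0\cosh(Hg)\le\mathbb E_0\cosh(s(k-l))\le e^{2\mu(\cosh s-1)+2\mu\tau\sinh s}\le e^{8\mu\sinh^2(s/2)}=e.\tag{9}$$
Consequently $\mathbb E_0|g|\le2/H$ and $P_0(|g|>1/8)\le6e^{-H/8}$. Directly from the definition of $g$,
$$\mathbb E_0g^2\le\theta^2(2\mu+4\mu^2\tau^2)\le4\mu\theta^2.$$

Let $\bar g=g\mathbf 1\{|g|\le1/8\}$, which has mean zero under $P_0$. For $w,a\in\{\pm1\}^r$, define three laws for a user's histogram:
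$$P_w=\bigotimes_j(1+w_jg)P_0,\qquad\bar P_w=\bigotimes_j(1+w_j\bar g)P_0,\qquad Q_a=\bigotimes_j(1+2a_j\bar g)P_0.$$
The first is the true law under $\lambda^w$. The other two appear only in the analysis. They satisfy
$$\mathrm{TV}(P_w,\bar P_w)\le3re^{-H/8}\le\frac1H,\qquad\mathrm{TV}(P_w,Q_a)\le\min\Big\{\frac{3r}H,\ 5\theta\sqrt m\Big\}.\tag{10}$$

The bounds involving $H$ follow by summing over pairs. For the last bound, the two laws $p,q$ of one pair satisfy
$$\sum(\sqrt p-\sqrt q)^2\le\sum\frac{(p-q)^2}q\le12\,\mathbb E_0g^2.$$
The left side is subadditive over products, and its square root bounds total variation. This gives $\sqrt{48r\mu\theta^2}\le5\theta\sqrt m$.

From now on, $a$ is obtained from $w$ by flipping each sign independently with probability $1/4$. We write $\mathbb E_a$ for the expectation over these flips.

**Lemma B.2.** *Fix $w$. Let $U(a,x)=\langle A(a),B(x)\rangle$, where $|U|\le\beta$, $\|B\|\le\beta$, $\mathbb E_a\|A\|^2\le R^2$ and $R\ge e$. Then*
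$$\Big|\mathbb E_a\big[\mathbb E_{x\sim P_w}U(a,x)-\mathbb E_{x\sim Q_a}U(a,x)\big]\Big|\le\frac{62\beta\log R}H.$$

*Proof.* Let $x_j$ be the $j$th pair of counts in $x$. Then $Q_a/\bar P_w=\prod_j(1+\xi_jW_j)$, where
$$\xi_j=\frac{2a_j-w_j}3,\qquad W_j=\frac{3\bar g(x_j)}{1+w_j\bar g(x_j)}.$$
The $\xi_j$ are independent, centered and bounded by one. Under $\bar P_w$, the $W_j$ are independent and centered, and $|W_j|\le\frac{24}7|\bar g(x_j)|<\frac12$.

Take $\eta=H/22$. Using $\cosh^2y\le\cosh2y$ and (9),
$$\mathbb E_{\bar P_w}\cosh^2(\pi\eta W_j)\le\tfrac98\,\mathbb E_0\cosh(Hg)\le4.$$
Lemma B.1 gives the bound $22e\beta\log R/H$ with $\bar P_w$ in place of $P_w$. By (10), restoring $P_w$ costs at most $2\beta/H$. ∎

### B.3 Reduction to a divergence bound

Draw $w$ uniformly. Condition on all randomness other than the data and the noises $Z_t$. Condition (1) still holds, so it suffices to bound the Bayes risk of protocols with deterministic choices and maps.

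Subtracting a constant from each map, we may assume that zero is among its values. By (1), the set $\{\nu_t>0\}$ is then invariant under adding or subtracting any message of round $t$. All logarithms and density ratios below are evaluated on this set.

Let $p_w$ and $q_a$ be the laws of the transcript $Y$ when the users are drawn independently from $P_w$ and from $Q_a$, respectively. Sections B.4 and B.5 prove, for parts (a) and (b) respectively, that
$$\mathbb E_a\,\mathrm{KL}(p_w\|q_a)\le r/10\quad\text{for every }w.\tag{11}$$

We first show that (11) implies the theorem. Let $\bar q=2^{-r}\sum_aq_a$, and let $h_2$ be the binary entropy. For fixed $w$, compare two laws of $(a,Y)$:

- $a$ is a noisy copy of $w$, and independently $Y\sim p_w$;
- $a$ is uniform, and $Y\sim q_a$.

Data processing and (11) give
$$I(w;Y)\le\mathbb E_w\mathrm{KL}(p_w\|\bar q)\le r\big(\log2-h_2(1/4)\big)+r/10.$$
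So the conditional entropy of $w$ given $Y$ is at least $r(h_2(1/4)-1/10)>r\,h_2(1/6)$.

Apply Fano's inequality to each coordinate and use the concavity of $h_2$. Every $\hat w$ has at least $r/6$ wrong signs in expectation. By (2), the risk is at least $r\mu\tau/3$. Since $r\ge d/3$, substituting (8) proves Theorem 5.1.

### B.4 One-pass protocols

Fix $w$, a round, and the transcript before it. The participants have not been used before, so under either model they are still independent with their original laws. Let $p$ and $q$ be the densities of this round's output under $P_w$ and $Q_a$. Put $\psi_a=\log(p/q)$.

Both densities are mixtures of translates of the noise density $\nu$. By (1), for every possible message $u$,
$$|\psi_a(y+u)-\psi_a(y)|\le2\varepsilon.\tag{12}$$

We also need a crude bound on $\psi_a$ itself. At a fixed $y$, the output density conditional on one user's histogram varies by a factor of at most $e^\varepsilon$ as that histogram varies. Changing that user's law from $P_w$ to $Q_a$ therefore changes the log density by at most $(e^\varepsilon-1)\mathrm{TV}(P_w,Q_a)$. Changing the users one at a time and using (10),
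$$|\psi_a|\le6n\varepsilon r/H\le r^2.\tag{13}$$

Order the participants. Let $S_i$ be the sum of the messages of all participants other than $i$, with earlier ones drawn from $Q_a$ and later ones from $P_w$. Define
$$U_i(a,x)=\mathbb E\big[\psi_a(S_i+f_i(x)+Z)-\psi_a(S_i+Z)\big].$$
Since $\mathbb E_q\psi_a=-\mathrm{KL}(q\|p)\le0$, telescoping gives
$$\mathrm{KL}(p\|q)\le\mathbb E_p\psi_a-\mathbb E_q\psi_a=\sum_i\big(\mathbb E_{P_w}U_i(a,\cdot)-\mathbb E_{Q_a}U_i(a,\cdot)\big).$$

By (12), $|U_i|\le2\varepsilon$. A change of variables shows that $U_i(a,x)=\langle A(a),B(x)\rangle_{L^2(\nu)}$, where
$$A(a)(z)=\mathbb E\,\psi_a(S_i+z),\qquad B(x)(z)=\frac{\nu(z-f_i(x))}{\nu(z)}-1.$$
By (13), $\|A\|\le r^2$. By (1), $\|B\|\le e^\varepsilon-1\le2\varepsilon$. Lemma B.2 shows that each participant contributes at most $248\varepsilon\log r/H$ to $\mathbb E_a\mathrm{KL}(p\|q)$.

In the chain rule for $\mathrm{KL}(p_w\|q_a)$, the earlier transcript is drawn from $p_w$ and so does not depend on $a$. We may therefore apply this estimate in every round. There are at most $n$ participants in total, so
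$$\mathbb E_a\mathrm{KL}(p_w\|q_a)\le\frac{248\,n\varepsilon\log r}H=\frac{248\,r}K.$$
This proves (11) for part (a). ∎

### B.5 Protocols that reuse users

Fix $w$ and draw $a$. Given $a$, draw independent pairs $(X_i,X_i')$ from a maximal coupling of $P_w$ and $Q_a$. The dataset $X=(X_i)_i$ is independent of $a$. Let $\mathcal M(x)$ be the law of the transcript on dataset $x$. By convexity,
$$\mathbb E_a\mathrm{KL}(p_w\|q_a)\le\mathbb E\,\mathrm{KL}(\mathcal M(X)\|\mathcal M(X')).$$

Given the transcript before round $t$, define
$$\varphi_t=-\log\nu_t,\qquad\kappa_t(v)=\mathbb E[\varphi_t(Z_t+v)-\varphi_t(Z_t)],$$
$$u_{t,i}=f_{t,i}(X_i),\qquad u'_{t,i}=f_{t,i}(X_i'),\qquad v_{t,i}=\sum_{l<i}(u_{t,l}-u'_{t,l}).$$
Whenever $v$ is a signed sum of messages, the integrand defining $\kappa_t(v)$ is bounded, by (1). The chain rule and telescoping give, with $Y\sim\mathcal M(X)$,
$$\mathbb E\,\mathrm{KL}(\mathcal M(X)\|\mathcal M(X'))=\sum_i\mathbb E\sum_t\big[\kappa_t(v_{t,i}+u_{t,i}-u'_{t,i})-\kappa_t(v_{t,i})\big].\tag{14}$$
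We bound the contribution of a fixed user $i$ in three steps, dropping indices where they are clear.

**Step 1: separating the two messages.** Put $D_u(v)=\kappa(v+u)-\kappa(v)$. This is the expectation at $Z+v$ of the function $\varphi(\cdot+u)-\varphi(\cdot)$, which is bounded by $\varepsilon_{t,i}$ in absolute value. Shifting $Z$ by a message of user $i$ changes its density by at most $2\varepsilon_{t,i}$ in $L^1$. Hence
$$|D_u(v-u')-D_u(v)|\le2\varepsilon_{t,i}^2,$$
and the same holds for $D_{u'}$.

The bracket in (14) equals $D_u(v-u')-D_{u'}(v-u')$, and it vanishes if $X_i=X_i'$. Its sum over $t$ is therefore at most
$$\Phi(Y)+4\varepsilon_2^2\,\mathbf 1\{X_i\ne X_i'\},\qquad\text{where }\Phi(Y)=\sum_t\big[D_{u_{t,i}}(v_{t,i})-D_{u'_{t,i}}(v_{t,i})\big].$$
By (1), $|\Phi(Y)|\le\varepsilon\,\mathbf 1\{X_i\ne X_i'\}$.

**Step 2: removing user $i$ from the transcript.** Let $\tilde Y$ be a transcript generated with fresh noise from $X$, with $X_i$ replaced by the empty histogram.

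Two laws with density ratio in $[e^{-\delta},e^\delta]$ have KL divergence at most $\delta(e^\delta-1)$. So, given $(X,X')$, the laws of $Y$ and $\tilde Y$ have KL divergence at most $2\varepsilon_2^2$. By Pinsker's inequality, they are within $\varepsilon_2$ in total variation. Thus
$$\mathbb E\Phi(Y)\le\mathbb E\Phi(\tilde Y)+2\varepsilon\varepsilon_2\Pr[X_i\ne X_i'].$$
Here $\Phi(\tilde Y)$ uses the maps and noise densities selected by $\tilde Y$, still evaluated on $X$ and $X'$.

**Step 3: applying Lemma B.2.** Condition on $(X_{-i},\tilde Y)$. This fixes all maps, densities and budgets, and does not change the law of $a$. Given $a$ as well, the pair $(X_i,X_i')$ has marginals $P_w$ and $Q_a$ and is independent of $v_{t,i}$. The conditional mean of the $t$th term of $\Phi(\tilde Y)$ is therefore
$$\mathbb E_a\big[\mathbb E_{P_w}U(a,\cdot)-\mathbb E_{Q_a}U(a,\cdot)\big],\qquad U(a,x)=\mathbb E\big[D_{f_{t,i}(x)}(v_{t,i})\mid a,X_{-i},\tilde Y\big].$$
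We have $|U|\le\varepsilon_{t,i}$.

To factor $U$, put $A_v=\varphi(\cdot+v)-\varphi(\cdot)$ and $B_u=\nu(\cdot-u)/\nu(\cdot)-1$. Then $\kappa(v)=\mathbb EA_v(Z)$ and $\kappa(v+u)=\mathbb EA_v(Z+u)+\kappa(u)$. Hence
$$D_u(v)=\langle A_v,B_u\rangle_{L^2(\nu)}+\kappa(u).$$
So $U$ factors through $L^2(\nu)\oplus\mathbb R$, with
$$A(a)=\big(\mathbb E[A_{v_{t,i}}\mid a,X_{-i},\tilde Y],\ 1\big),\qquad B(x)=\big(B_{f_{t,i}(x)},\ \kappa(f_{t,i}(x))\big).$$
By (1), $\|B(x)\|\le3\varepsilon_{t,i}$.

Let $J=\#\{l\ne i:X_l\ne X_l'\}$. Then $|A_{v_{t,i}}|\le\varepsilon J$. Lemma B.2 thus applies with $\beta=3\varepsilon_{t,i}$ and
$$R^2=e^2+\varepsilon^2\,\mathbb E[J^2\mid X_{-i}],$$
which does not depend on $t$. Given $a$, the variable $J$ is binomial, and (10) gives $\varepsilon\,\mathbb E[J\mid a]\le3r^2/K$. Therefore
$$\mathbb ER^2\le e^2+(3r^2/K)^2+3r^2/K\le r^4,$$
and Jensen's inequality gives $\mathbb E\log R\le2\log r$. Summing over $t$ and then removing the conditioning,
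$$\mathbb E\Phi(\tilde Y)\le\frac{372\,\varepsilon\log r}H.$$

**Combining the steps.** By (10), $\Pr[X_i\ne X_i']\le5s\sqrt m/H$. Since $\varepsilon_2\le\varepsilon$, the quantity (14) is at most
$$\frac{372\,n\varepsilon\log r}H+\frac{30\,n\varepsilon\,\varepsilon_2s\sqrt m}H\le\frac{372\,r}K.$$
This proves (11) for part (b), and completes the proof of Theorem 5.1. ∎

## C Proof of Proposition 5.3

We use the following result of [13]. For a finite class $\mathcal H$ of distributions and $\alpha,\beta\in(0,1)$, there is an $\varepsilon$-differentially private algorithm with this guarantee. Given
$$O\Big(\log\frac{|\mathcal H|}\beta\cdot\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\Big)$$
independent samples from a law within total variation $\alpha$ of some member of $\mathcal H$, it returns a member within $4\alpha$ of that law with probability at least $1-\beta$.

Treat each user's histogram as one sample. Let $\mathcal H$ consist of the product Poisson laws with rates in $\Lambda\cap(nd)^{-1}\mathbb Z^d$. Then $\log|\mathcal H|\le dL_0$. Rounding $\lambda$ down gives a member within total variation $1/n$ of the true law. Take $\beta=1/(mn)$, and let $\alpha$ be a sufficiently large multiple of $\sqrt{dL_0/n}+dL_0/(n\varepsilon)$.

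It remains to convert total variation into $\ell_1$ error. For $\lambda,\lambda'\in\Lambda$, one of the sets $\{j:\lambda_j>\lambda_j'\}$ and $\{j:\lambda_j<\lambda_j'\}$ carries at least half of $\|\lambda-\lambda'\|_1$. The total count on that set is Poisson, with means $x<x'\le m$ under the two laws. For $k=\lfloor x\rfloor$,
$$\Pr[\mathrm{Poi}(x')>k]-\Pr[\mathrm{Poi}(x)>k]=\int_x^{x'}\Pr[\mathrm{Poi}(y)=k]\,dy.$$
By Stirling's formula, the integrand is $\Omega(1/\sqrt{1+x})$ for $x\le y\le x+\sqrt{1+x}$. The two product laws are therefore at total variation distance
$$\Omega\big(\min\{1,\ \|\lambda-\lambda'\|_1/\sqrt m\}\big).$$

The assumption on $n\varepsilon$ makes $\alpha$ smaller than any required absolute constant. So the selected rates have error $O(\alpha\sqrt m)$ with probability at least $1-\beta$. Failure adds at most $2m\beta=2/n$ to the risk, which is absorbed in the stated bound. ∎
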